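# The Exact Information Rate of the t-process Regression Model with Outlying Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The t-process regression model with independent errors is meant for batches of curves of which some are outlying. Its information consistency, however, has been studied only when all curves have the same mean. Here every curve may have its own square-integrable mean and its own noise level. We show that the Kullback–Leibler distance per design point converges to an explicit limit, the minimum of a Cauchy-type loss. This gives a necessary and sufficient condition for information consistency, with no smoothness assumption and without assuming consistent parameter estimates. No other prior on the common curve and the error scales attains a smaller limit. We also give two-sided finite-sample bounds for every design, and we find the limiting behaviour of the predictor and of the estimated random effects.

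## 1. Introduction

Suppose that $J$ curves are observed at common covariate values $x_1,\dots,x_n\in\mathcal X\subset R^p$, and that

$$y_{jk}=f_j(x_k)+\sigma_je_{jk},\qquad j=1,\dots,J,\quad k=1,\dots,n,\tag{1}$$

where $\sigma_j>0$ and the $e_{jk}$ are independent standard normal variables. Ideally all the $f_j$ equal one function $f_0$. A curve is outlying when its mean or its noise level departs from the rest. The data are analysed with the process regression model

$$y_j(x)=f(x)+\epsilon_j(x),\qquad j=1,\dots,J,\tag{2}$$

which has a single random function $f$. Gaussian $f$ and $\epsilon_j$ give the Gaussian process regression (GPR) model. Wang et al. (2017a) took $f,\epsilon_1,\dots,\epsilon_J$ to be independent extended t-processes (ETPs), so that each curve has its own random scale.

A model is information consistent if the Kullback–Leibler distance from the true density to the fitted one is $o(n)$. Barron (1999) gave general bounds for a fixed prior. Seeger et al. (2008) treated GPR with $f_0$ in the reproducing kernel Hilbert space (RKHS), and van der Vaart and van Zanten (2011) obtained rates for smoothness classes. Under power-law spectral conditions, Jin et al. (2022) found the leading term of the distance, including a non-zero limit when the kernel cannot represent $f_0$. These GPR results concern one curve and fixed hyperparameters. For heavy-tailed processes, information consistency was studied by Wang et al. (2017b) in the joint error (eTPR) model, by Cao et al. (2017), and by Zhang et al. (2018), who also considered influence functions.

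Theorem 1 of Wang et al. (2017a) states information consistency for the independent error model. It assumes that $f_1=\dots=f_J$ lies in the RKHS, that a log-determinant is $o(n)$, and that the estimated kernel parameters and random effects are consistent. It therefore excludes the shifted curves used in that paper's simulations. Its proof also bounds the distance only from above. A likelihood evaluated at estimated parameters is not a probability density, so a lower bound needs a separate argument.

We show that the distance divided by $n$ converges to

$$\Psi=\min_{g\in L^2(\mu)}\ \frac12\sum_{j=1}^J\log\Big(1+\frac{\|f_j-g\|^2}{\sigma_j^2}\Big),\tag{3}$$

where $\mu$ is the covariate distribution and $\|\cdot\|$ is the $L^2(\mu)$ norm. For the kernel of Wang et al. (2017a), fitted by unrestricted h-likelihood, this holds for every $\mu$ and all $f_j\in L^2(\mu)$.

For constant functions, the criterion in (3) corresponds to the profile likelihood of the classical common mean problem (Neyman and Scott, 1948). Convergence to a Kullback–Leibler minimizer is also a familiar principle (Berk, 1966). The difficulty here is that the scale of $f$ has a polynomial tail and the length scales are unrestricted. The fitted process can therefore interpolate the noise, and we must show that it gains nothing by doing so.

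Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2. Independent error model for batch data

As in Theorem 1 of Wang et al. (2017a), we consider one group of curves at a time. Put $N=nJ$ and $X=(x_1,\dots,x_n)$. In matrix expressions a function is identified with its vector of values on $X$. We write $|\cdot|$ for the Euclidean norm, $\|g\|_n^2=|g|^2/n$, and $\preceq$ for the positive semidefinite order.

Under (1), the stacked response $y=(y_1^T,\dots,y_J^T)^T$ has the density $p_0$ of $\mathrm N(F,S)$, where

$$F=(f_1^T,\dots,f_J^T)^T,\qquad S=\operatorname{diag}(\sigma_1^2,\dots,\sigma_J^2)\otimes I_n .$$

Let $W_0=\sum_j\sigma_j^{-2}$.

### 2.1 Predictive distributions

The assumed model is

$$f\mid r_0\sim GP(0,r_0k_\theta),\qquad \epsilon_j\mid r_j\sim \mathrm N(0,\phi r_jI_n),$$

with independent $r_0\sim IG(\nu_0,\nu_0-1)$ and $r_j\sim IG(\nu_1,\nu_1-1)$. The inverse gamma density is $\pi_\nu(r)\propto r^{-\nu-1}e^{-(\nu-1)/r}$. The constants $\phi>0$ and $\nu_0,\nu_1>1$ are fixed at arbitrary values.

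The kernels $k_\theta$ are measurable and are indexed by a subset $\Theta$ of a Euclidean space. Let $K_\theta$ be the Gram matrix on $X$, and let $(H_\theta,\|\cdot\|_\theta)$ be the RKHS.

Given $r=(r_0,\dots,r_J)$, the vector $y$ has the density $p_C$ of $\mathrm N(0,C)$, where

$$C=C(v,K)=\operatorname{diag}(v)\otimes I_n+\mathbf 1\mathbf 1^T\otimes K,\qquad v_j=\phi r_j,\quad K=r_0K_\theta .$$

Let $\mathcal K$ and $\mathcal C$ be the sets of all such $K$ and $C$. For given $(v,K)$ we write

$$w_j=1/v_j,\qquad W=\sum_jw_j,\qquad B=I-(I+WK)^{-1},\qquad \bar z=\sum_jw_jz_j/W ,$$

the last for any $z_1,\dots,z_J$. The predictive mean of $f$ on $X$ is $B\bar y$.

### 2.2 Estimation procedure

With $f$ integrated out, the h-likelihood is

$$h_1(\theta,r)=\log p_C(y)+\log\pi_{\nu_0}(r_0)+\sum_{j=1}^J\log\pi_{\nu_1}(r_j).$$

An estimator $(\hat\theta,\hat r)$ gives a fitted covariance $\hat C$ and a predictor $\hat f$. Define

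$$Z(C)=\log\frac{p_0(y)}{p_C(y)},\qquad \Delta(C)=D[p_0,p_C],\qquad D_n=E\{Z(\hat C)\mid X\},$$

where $D$ is the Kullback–Leibler distance. Information consistency means that $ED_n/n\to0$.

Our main example is

$$k_\theta(x,x')=\theta_0\,\kappa\Big\{\sum_{l=1}^p\eta_l(x_l-x'_l)^2\Big\}+\sum_{l=1}^p\xi_lx_lx'_l,\qquad \theta_0,\eta_l>0,\quad \xi_l\ge0.\tag{4}$$

Here $\kappa(s)=Ee^{-Us/2}$ for a positive random variable $U$ with $E(U^\gamma+U^{-\gamma})<\infty$ for some $\gamma\in(0,1]$. The choice $U=1$ gives the kernel of Wang et al. (2017a). Inverse gamma and gamma $U$ give the Matérn and rational quadratic kernels.

## 3. Information consistency

In Theorems 1 and 4, $J$ is fixed, $f_j\in L^2(\mu)$, and the $x_k$ are independent draws from $\mu$, independent of the errors. In Theorems 2 and 3, $n$, $J$ and the design are arbitrary. Let $\Psi_n$ be (3) with $\|\cdot\|_n$ in place of $\|\cdot\|$.

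### 3.1 The exact limit

We use three conditions.

**(C1)** There is a compact $\Theta_0\subset\Theta$ on which $k_\theta(x,x')$ is continuous in $\theta$, with $E\sup_{\Theta_0}k_\theta(x,x)<\infty$. For each $\theta\in\Theta_0$, the space $H_\theta$ is separable and its closure in $L^2(\mu)$ contains $f_1,\dots,f_J$.

**(C2)** $h_1(\hat\theta,\hat r)\ge\inf_{\theta\in\Theta_0}\sup_rh_1(\theta,r)-1$.

**(C3)** There is a constant $q$ with the following property. For every design and every $T\ge\max(n,2)$, the set $\{K\in\mathcal K:K\preceq e^TI\}$ splits into at most $T^q$ classes such that $K\preceq e^{1/T}K'+e^{-T}I$ whenever $K$ and $K'$ are in the same class.

Condition (C2) holds if $h_1$ is maximized, to within 1, over all $(\theta,r)$. It also holds if $\hat\theta$ is any statistic with values in $\Theta_0$ and $\hat r$ maximizes $h_1(\hat\theta,\cdot)$. The second case covers adjusted profile likelihood estimation over $\Theta_0$. The other two conditions hold for the usual kernels.

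**Proposition 1.** *Condition (C3) holds for the family (4) with unrestricted parameters, and for the non-negative combinations of finitely many fixed kernels. For (4), condition (C1) holds for all $f_j\in L^2(\mu)$ and every compact $\Theta_0$, provided that either $E|x|^2<\infty$ or $\xi=0$ on $\Theta_0$.*

**Theorem 1.**

*(a) Under (C1) and (C2), $\limsup ED_n/n\le\Psi$.*

*(b) Under (C3), $\liminf ED_n/n\ge\Psi$ for every estimator.*

*(c) Under (C1)–(C3), $Z(\hat C)/n\to\Psi$ almost surely and in $L^1$. In particular, information consistency holds if and only if $f_1=\dots=f_J$ $\mu$-almost everywhere, whatever the $\sigma_j$.*

*(d) Suppose that the true errors are ETPs, that is, the $\sigma_j^2$ are independent inverse gamma variables, independent of $(X,e)$. Let $\tilde p_0$ be the resulting density of $y$ given $X$. Under (C1)–(C3), $n^{-1}E\log\{\tilde p_0(y)/p_{\hat C}(y)\}\to E\Psi$.*

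For (4) with joint maximization, take $\Theta_0$ to be one point with $\xi=0$. Then $f_j\in L^2(\mu)$ is the only hypothesis left.

**Remark 1.** Suppose that all $\sigma_j=\sigma$ and that (C3) holds. The GPR and eTPR models impose $v_1=\dots=v_J$. Every estimator with this restriction satisfies

$$\liminf \frac{ED_n}{n}\ge\frac J2\log\Big(1+\min_g\frac{\sum_j\|f_j-g\|^2}{J\sigma^2}\Big).\tag{5}$$

Let $J\ge2$, and let one curve be displaced by a distance $d$ from the common mean of the others. As $d\to\infty$, the right side of (5) grows like $J\log d$, while $\Psi\le\frac12\log(1+d^2/\sigma^2)\sim\log d$. Independent errors thus reduce the cost of a gross outlier asymptotically by a factor of at least $J$.

### 3.2 Finite-sample bounds

Let $R_n=\inf_{C\in\mathcal C}\Delta(C)$. This is the smallest distance available when $(\theta,r)$ is chosen with knowledge of the true model. Put $\phi_*=\phi(\nu_1-1)/(\nu_1+1)$ and

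$$L(z)=J\log\{N(z+2)\},\qquad A=\sum_j\Big(\log\frac{\sigma_j^2}{\phi_*}+\frac{\phi_*}{\sigma_j^2}\Big).$$

**Theorem 2.** *Under (C3), every estimator satisfies*

$$D_n\ge R_n-c\big\{\sqrt{R_nL(R_n)}+L(R_n)\big\},\tag{6}$$

*where $c$ depends only on $q$. If the kernel family is closed under positive multiples and $(\hat\theta,\hat r)$ maximizes $h_1$ to within 1, then*

$$D_n\le R_n+c\big\{\sqrt{R_nA}+A+R_n/n\big\},\tag{7}$$

*where $c$ depends only on $\nu_1$. Moreover, if $g_n$ attains $\Psi_n$, then*

$$0\le R_n-n\Psi_n\le\frac12\inf_{\theta,\ g\in H_\theta}\big\{\log\det(I+W_0K_\theta)+nW_0\|g_n-g\|_n^2+\|g\|_\theta^2\big\}.\tag{8}$$

For fixed $J$ and $\sigma_j$, (6) and (7) give $D_n/R_n\to1$ whenever $R_n/\log n\to\infty$. This identifies the leading term even when $\Psi=0$, with estimated hyperparameters and no spectral assumption. The right side of (8) is the single-curve bound of Seeger et al. (2008) at the pooled precision $W_0$.

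**Remark 2.** The square-root term in (6) is sharp up to its logarithmic factor. The Appendix gives an example with $R_n\asymp n$ and $D_n\le R_n-c\sqrt{R_n}$.

### 3.3 Optimality

One might hope to lower $\Psi$ with a non-Gaussian process for $f$, or with slash or contaminated-normal scales. The next theorem shows that this is impossible.

**Theorem 3.** *Let $\Pi$ be any probability distribution of $(g,v)$ on $R^n\times(0,\infty)^J$. It may depend on $X$, the $f_j$ and the $\sigma_j$. Let $p_\Pi$ be the density of the mixture of $\mathrm N(\mathbf 1\otimes g,\operatorname{diag}(v)\otimes I_n)$ over $\Pi$. Then, for an absolute constant $c$,*

$$D[p_0,p_\Pi]\ge n\Psi_n-c\big\{\sqrt{n\Psi_nL(n\Psi_n)}+L(n\Psi_n)\big\}.$$

### 3.4 Random effects and outlying curves

**Theorem 4.** *Let $J\ge2$ and assume (C1)–(C3). Almost surely, there are minimizers $g^*_n$ of (3) such that*

$$\|\hat f-g^*_n\|_n\to0,\qquad \phi\hat r_j-\sigma_j^2-\|f_j-g^*_n\|^2\to0,\quad j=1,\dots,J.$$

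When the means agree, this gives $\phi\hat r_j\to\sigma_j^2$. Consistency of the error scales is therefore a conclusion and need not be assumed. When the means differ, $\phi\hat r_j$ also measures the squared distance of curve $j$ from the fit. This supports the proposal of Wang et al. (2017a) to detect outlying curves through $\hat r_j$.

**Remark 3.** Suppose that $J-m$ curves have mean $f_0$ and noise level $\sigma$, and that the other $m$ have arbitrary means and $\sigma_j\ge\sigma$. Let $g$ minimize (3), and put $d=\|g-f_0\|/\sigma$. Comparing $g$ with $f_0$ and using $1+(z+d)^2\le(1+d)^2(1+z^2)$ gives

$$(J-m)\log(1+d^2)\le2m\log(1+d).$$

For $m<J/2$ the limiting bias is thus bounded uniformly over the outlying means, as for the location estimators of Huber (1984).

Some lower bound on the $\sigma_j$ is needed. If $\sigma_1\to0$ with everything else fixed, comparison with $f_1$ shows that every minimizer tends to $f_1$. A single outlying curve with very little noise can capture the fit.

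## 4. Concluding remarks

The information rate of the independent error model is the minimum of the loss in (3), and no other scale mixture around a common curve improves on it. The same loss determines the limiting predictor and random effects.

The proofs of Theorems 1 and 4 are unchanged if $\phi,\nu_0,\nu_1$ are estimated within a compact subset of their range, because these parameters enter only through bounds on the prior terms of $h_1$. The lower bounds use errors that are normal given their scales, and a design common to all curves. Other error laws and unbalanced designs are not covered.

## Appendix

Below, $c$ is a positive constant that does not depend on $n$ and may change from line to line. For $C=C(v,K)$ with any $K\succeq0$, the Woodbury identity gives

$$C^{-1}=\operatorname{diag}(w)\otimes I-W^{-1}ww^T\otimes B,\qquad \det C=\det(I+WK)\prod_jv_j^n.\tag{A.1}$$

Hence

$$2Z(C)=-n\sum_j\log(w_j\sigma_j^2)+\log\det(I+WK)+\sum_jw_j|y_j-\bar y|^2+W\bar y^T(I-B)\bar y-\sum_j|e_j|^2.\tag{A.2}$$

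We also use the ridge regression identity

$$Wz^T(I+WK_\theta)^{-1}z=\min_{g\in H_\theta}\{W|z-g|^2+\|g\|_\theta^2\}.\tag{A.3}$$

For $w\in(0,\infty)^J$ let

$$\Phi(w)=\frac12\sum_j\{w_j\sigma_j^2-1-\log(w_j\sigma_j^2)\}+\frac12\min_g\sum_jw_j\|f_j-g\|^2,$$

and define $\Phi_n$ in the same way with $\|\cdot\|_n$. Minimizing over $w$ first shows that $\min\Phi=\Psi$ and $\min\Phi_n=\Psi_n$. The minimizers $w$ of $\Phi$ and $g$ of (3) correspond through

$$g=\bar f,\qquad 1/w_j=\sigma_j^2+\|f_j-g\|^2,\tag{A.4}$$

and likewise for $\Phi_n$.

The first sum in $\Phi$ has compact sublevel sets. The minimum over $g$ equals $W^{-1}\sum_{j<l}w_jw_l\|f_j-f_l\|^2$. For a random design it follows that, almost surely, $\Phi_n\to\Phi$ locally uniformly and $\Psi_n\to\Psi$.

The first lemma shows that no covariance for the common curve brings the distance below $n\Psi_n$.

**Lemma 1.** *Let $C=C(v,K)$ with any $K\succeq0$. Put*

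$$b=\frac{\operatorname{tr}B}{n},\quad a_j=\frac{w_j}{W},\quad u_j=w_j(1-ba_j),\quad \ell=\frac{\log\det(I+WK)}{n},\quad G=\ell+\sum_j\log(1-ba_j).$$

*Then $G\ge0$ and*

$$\frac{\Delta(C)}n\ge\Phi_n(u)+\frac G2+\frac W{2n}\bar f^T(I-B)\bar f\ge\Psi_n.\tag{A.5}$$

*If $J\ge2$, then also*

$$G\ge\log\Big(1+\frac{b^2\min_ju_j}{J^2\max_ju_j}\Big).\tag{A.6}$$

**Proof.** By (A.1), $\operatorname{tr}(C^{-1}S)=n\sum_ju_j\sigma_j^2$. Therefore

$$\frac{2\Delta(C)}n=\sum_j\{u_j\sigma_j^2-1-\log(w_j\sigma_j^2)\}+\ell+\sum_jw_j\|f_j-\bar f\|_n^2+\frac Wn\bar f^T(I-B)\bar f.\tag{A.7}$$

Substituting $\log w_j=\log u_j-\log(1-ba_j)$ and using $w_j\ge u_j$ gives the first inequality in (A.5).

The eigenvalues of $B$ lie in $[0,1)$, so Jensen's inequality gives $\ell\ge-\log(1-b)$. Relabel the curves so that $a_1$ is the largest weight. Since $\prod_{j>1}(1-ba_j)\ge1-b(1-a_1)$,

$$G\ge\log\Big\{1+\frac{b^2a_1(1-a_1)}{1-b}\Big\}\ge0.$$

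This completes (A.5). If $J\ge2$, then $1-b\le u_1/w_1$ and $1-a_1\ge u_2/W$. Thus $a_1(1-a_1)/(1-b)\ge a_1^2u_2/u_1$, and $a_1\ge1/J$ gives (A.6). ♯

For $0<t\le1/2$ define

$$\beta_t(C)=-\log\int p_0^{1-t}p_C^t,\qquad C_t=(1-t)C+tS.$$

If $C=C(v,K)$, then $C_t$ has the same form, with variances $(1-t)v_j+t\sigma_j^2$ and matrix $(1-t)K$. In particular, $C\in\mathcal C$ implies $C_t\in\mathcal C$. Let $s_1,\dots,s_N$ be the eigenvalues of $S^{-1}C$, and put $M(C)=\max_i|\log s_i|$.

**Lemma 2.** *For every positive definite $C$, every $0<t\le1/2$ and every $\lambda\ge1$:*

*(i) $t(1-t)\Delta(C_t)\le\beta_t(C)\le t\Delta(C)$;*

*(ii) $\beta_t(C)\ge t\{M(C)/2-1\}$;*

*(iii) $\beta_t(\lambda C)\ge\beta_t(C)/\lambda-(N/2)\log\lambda$.*

**Proof.** Put $s_{it}=(1-t)s_i+t$. Gaussian integration gives

$$2\beta_t(C)=t(1-t)F^TC_t^{-1}F+\sum_i\{\log s_{it}-(1-t)\log s_i\},\tag{A.8}$$

$$2\Delta(C_t)=F^TC_t^{-1}F+\sum_i(\log s_{it}+s_{it}^{-1}-1).$$

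Since $\log z\ge1-1/z$,

$$\log s_{it}-(1-t)\log s_i\ge t\log s_{it}+(1-t)(1-s_i/s_{it})=t(\log s_{it}+s_{it}^{-1}-1)\ge0.$$

This proves the first inequality in (i). The second is Jensen's inequality.

The function $t\mapsto\beta_t$ is concave and vanishes at 0. Hence $\beta_t\ge2t\beta_{1/2}\ge t\log\cosh\{M(C)/2\}$, which gives (ii).

Replacing $C$ by $\lambda C$ divides the first term of (A.8) by at most $\lambda$ and lowers each summand by at most $\log\lambda$. All terms are non-negative, so (iii) follows. ♯

The next lemma makes these bounds uniform over the unbounded parameter set. It uses the standard device of summing Hellinger integrals over a cover (Barron and Cover, 1991; Zhang, 2006).

**Lemma 3.** *Assume (C3) and fix $X$. Let $0<t\le1/2$ and $\rho\ge0$, and let $\mathcal A\subset\mathcal C$ be a set on which $\beta_t\ge t\rho$. Then*

$$\log E\Big\{\sup_{C\in\mathcal A}e^{-tZ(C)}\,\Big|\,X\Big\}\le-t\rho+cJ\log\{N(\rho+2)/t\},$$

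*where $c$ depends only on $q$.*

**Proof.** For $m=1,2,\dots$ let $\mathcal A_m=\{C\in\mathcal A:m-1\le M(C)<m\}$. By Lemma 2(ii), $\beta_t\ge t\rho_m$ on $\mathcal A_m$, where $\rho_m=\max\{\rho,(m-3)/2\}$. Put $T=8N(m+\rho)$ and $\lambda=e^{2/T}$.

If $C(v,K)\in\mathcal A_m$, then $C\preceq e^mS$. It follows that $v_j/\sigma_j^2\le e^T$ and $W_0K\preceq e^TI$. Classify $W_0K\in\mathcal K$ by (C3). Classify each $v_j/\sigma_j^2$ by taking $[0,e^{-T}]$ as one class and cutting $(e^{-T},e^T]$ into intervals of logarithmic length at most $1/T$. This uses at most $2T^2+2\le T^4$ classes for each $j$. Altogether $\mathcal A_m$ splits into at most $T^d$ classes, where $d=4J+q$.

Let $C$ and $C'$ be in the same class. We have $\mathbf 1\mathbf 1^T\otimes I\preceq W_0S$, $S\preceq e^mC'$ and $2e^{m-T}\le1/T$. Therefore

$$C\preceq e^{1/T}C'+2e^{-T}S\preceq\lambda C'.$$

By symmetry $C\preceq\lambda C'\preceq\lambda^2C$, and so $p_C\le\lambda^Np_{\lambda C'}\le e^{1/4}p_{\lambda C'}$ pointwise. Lemma 2(iii) gives

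$$\beta_t(\lambda C')\ge t\rho_m(1-2/T)-N/T\ge t\rho_m-1/4.$$

Choosing one $C'$ in each class, we bound the expectation in the lemma by

$$e(8N)^d\sum_{m\ge1}(m+\rho)^de^{-t\rho_m}.$$

Put $z_m=(m-2\rho-3)_+$, so that $\rho_m=\rho+z_m/2$. Then

$$m+\rho\le(3\rho+3+4d/t)\,e^{tz_m/(4d)},\qquad\sum_me^{-tz_m/4}\le2\rho+3+8/t .$$

Consequently, for any $d\ge1$,

$$\sum_{m\ge1}(m+\rho)^de^{-t\rho_m}\le e^{-t\rho}(3\rho+3+8d/t)^{d+1}.\tag{A.9}$$

Taking logarithms proves the lemma. ♯

**Proof of Proposition 1.** For the multiples of one fixed kernel, apply the scalar classification of Lemma 3 to the largest eigenvalue.

Property (C3) also passes to sums of $m$ families. Choose one decomposition of each matrix, classify each summand at level $mT$, and use $me^{-mT}\le e^{-T}$. It remains to treat the radial part of (4), whose Gram matrices are $a\Gamma_\eta$ with $a>0$ and $\Gamma_\eta$ a correlation matrix. Let $\tau=c_1T$ and $\delta=1/(c_2T^2)\le1$, with constants chosen below.

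First suppose that $|\log(\eta_l/\eta_l')|\le\delta$ for all $l$. For $U=1$,

$$\Gamma_\eta=\int\psi_\omega\psi_\omega^*\,\varphi_\eta(\omega)\,d\omega,$$

where $\psi_\omega=(e^{i\omega^Tx_k})_{k\le n}$ and $\varphi_\eta$ is the density of $\mathrm N(0,\operatorname{diag}\eta)$. On the set $\sum_l\omega_l^2/\eta_l\le\tau$ we have $\varphi_\eta\le e^{(p+\tau)\delta}\varphi_{\eta'}$. Elsewhere we use $\psi_\omega\psi_\omega^*\preceq nI$. Thus

$$\Gamma_\eta\preceq e^{(p+\tau)\delta}\Gamma_{\eta'}+nP(\chi_p^2>\tau)I.\tag{A.10}$$

Applying this to $(U\eta,U\eta')$ and averaging proves (A.10) for general $U$.

For each $l$, mark the points of the $\log\eta_l$ axis at which $|\log(\eta_ls)|\le\tau$ for some non-zero $s=(x_{kl}-x_{k'l})^2$. The marked set is a union of at most $n^2$ intervals of length $2\tau$. Cut it into intervals of length at most $\delta$. Leave whole the unmarked intervals, of which there are at most $n^2+1$.

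Within an unmarked interval, each $\eta_ls$ stays below $e^{-\tau}$ or stays above $e^\tau$. Since $1-e^{-z}\le z^\gamma$ and $e^{-z}\le z^{-\gamma}$, moving $\eta_l$ within such an interval changes each entry of $\Gamma_\eta$ by at most $ce^{-\gamma\tau}$. The change in operator norm is at most $cne^{-\gamma\tau}$.

Now let $\eta$ and $\eta'$ lie in the same product cell. Change the unmarked coordinates of $\eta$ to those of $\eta'$, and then apply (A.10). Because $n\le T$, choosing $c_1$ and then $c_2$ large gives

$$\Gamma_\eta\preceq e^{1/(2T)}\Gamma_{\eta'}+e^{-2T}I.$$

Finally, $a\Gamma_\eta\preceq e^TI$ forces $a\le e^T$. Put all matrices with $a\le e^{-T}/n$ in one class, and cut the remaining range of $\log a$ into intervals of length at most $1/(2T)$. The number of classes is bounded by a fixed power of $T$, which proves (C3).

For (C1), continuity and integrability are immediate, and a continuous kernel on $\mathcal X$ has a separable RKHS. The space $H_\theta$ contains the RKHS of the radial part $k^{\rm rad}$. If $h\in L^2(\mu)$ is orthogonal to that RKHS, then

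$$\iint k^{\rm rad}(x,x')h(x)h(x')\,d\mu(x)\,d\mu(x')=0 .$$

The spectral density of $k^{\rm rad}$ is positive. Hence the finite signed measure $h\,d\mu$ has zero Fourier transform, and $h=0$. So $H_\theta$ is dense in $L^2(\mu)$. ♯

**Proof of Theorem 1.**

*(a)* Take $w$ and $g^*$ as in (A.4), and put $C^\theta=C(v,K_\theta)$ with $v_j=1/w_j$. The densities $\pi_\nu$ are bounded and positive, so (C2) gives

$$Z(\hat C)\le\sup_{\theta\in\Theta_0}Z(C^\theta)+c.$$

By (A.2) and (A.3), for every $g\in H_\theta$,

$$2Z(C^\theta)\le-n\sum_j\log(w_j\sigma_j^2)+\log\det(I+WK_\theta)+\sum_jw_j|y_j-g|^2+\|g\|_\theta^2-\sum_j|e_j|^2.\tag{A.11}$$

The first term equals $2n\Psi$.

Fix $\theta'\in\Theta_0$ and $\varepsilon\in(0,1)$. The function $g^*$ is a convex combination of the $f_j$. By (C1) there is a finite sum $g_\theta=\sum_i\alpha_ik_\theta(z_i,\cdot)$ with $\|g_{\theta'}-g^*\|<\varepsilon$. The norms $\|g_\theta\|_\theta$ are bounded on $\Theta_0$, so $g_\theta(x)^2\le c\,k_\theta(x,x)$. By dominated convergence, $\theta'$ has a neighbourhood $\mathcal U$ in $\Theta_0$ with

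$$E\sup_{\theta\in\mathcal U}\{g_\theta(x)-g^*(x)\}^2\le\varepsilon^2 .$$

Let $(\psi_i)$ be an orthonormal basis of $H_{\theta'}$, so that $k_{\theta'}(x,x')=\sum_i\psi_i(x)\psi_i(x')$. Let $K^{(m)}_\theta$ be the Gram matrix of $m$ design points. Splitting off the first $d$ basis functions gives

$$E\log\det(I+WK^{(m)}_{\theta'})\le d\log\{1+WmEk_{\theta'}(x,x)\}+Wm\sum_{i>d}E\psi_i(x)^2 .$$

Since $d$ is arbitrary, the left side is $o(m)$; compare Seeger et al. (2008). Fix $m$ large and shrink $\mathcal U$, again by dominated convergence, so that

$$E\sup_{\theta\in\mathcal U}\log\det(I+WK_\theta^{(m)})\le\varepsilon m .$$

By Fischer's inequality, the log-determinant in (A.11) is at most the sum of the log-determinants of $\lceil n/m\rceil$ consecutive blocks of $m$ points. Take $g=g_\theta$, and take the supremum over $\mathcal U$ inside each block term and each squared residual. Note that $E\{y_{jk}-g^*(x_k)\}^2=v_j$. By the law of large numbers, $\sup_{\mathcal U}2Z(C^\theta)/n$ is bounded above by a sequence that converges almost surely and in $L^1$ to a constant no larger than

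$$2\Psi+\varepsilon+\sum_jw_j(\sqrt{v_j}+\varepsilon)^2-J\le2\Psi+c\varepsilon.$$

Finitely many such neighbourhoods cover $\Theta_0$. Hence $\{Z(\hat C)/n-\Psi\}_+\to0$ almost surely and in $L^1$.

*(b)* For $n\ge4$ take $t=n^{-1/2}$ and $\rho=(1-t)n\min(\Psi_n,\Psi)$. Lemmas 1 and 2(i) give $\beta_t\ge t\rho$ on $\mathcal C$. By Lemma 3 and Markov's inequality,

$$P\{Z(\hat C)\le\rho-\sqrt n\,(c\log n+z)\}\le e^{-z},\qquad z>0.$$

Also $\rho/n\to\Psi$ almost surely and boundedly. The Borel–Cantelli lemma and integration over $z$ show that $\{\Psi-Z(\hat C)/n\}_+\to0$ almost surely and in $L^1$.

*(c)* Combine the two conclusions, and note that $\Psi=0$ exactly when all the $f_j$ agree in $L^2(\mu)$.

*(d)* Given $\sigma=(\sigma_1,\dots,\sigma_J)$, part (c) shows that $E\{Z(\hat C)\mid\sigma\}/n\to\Psi$. Lemma 3 with $\rho=0$ and $t=1/2$ bounds the conditional mean of the negative part of $Z(\hat C)/n$ by a constant.

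For an upper bound, use (C2) and (A.11) with $w_j=\sigma_j^{-2}$ and $g=0$, and bound the log-determinant by $W\operatorname{tr}K_\theta$. This gives

$$E\{Z(\hat C)\mid\sigma\}/n\le c\sum_j(1+\sigma_j^{-2}+|\log\sigma_j|),$$

which is integrable. By dominated convergence, $EZ(\hat C)/n\to E\Psi$.

Next fix $\delta>0$, and restrict the integral defining $\tilde p_0$ to the box $\prod_j[\sigma_j^2,e^\delta\sigma_j^2]$. If $P_\delta(\sigma)$ is the probability of this box, then $\tilde p_0\ge e^{-N\delta/2}P_\delta(\sigma)p_0$. For inverse gamma laws, $E|\log P_\delta(\sigma)|<\infty$. Hence

$$0\le E\log(p_0/\tilde p_0)\le N\delta/2+c_\delta .$$

As $\delta$ is arbitrary, this expectation is $o(n)$, and (d) follows. ♯

**Proof of Theorem 2.** Since $C_t\in\mathcal C$, Lemma 2(i) gives $\beta_t\ge t(1-t)R_n$ on $\mathcal C$. By Lemma 3 and Jensen's inequality,

$$D_n\ge(1-t)R_n-cJt^{-1}\log\{N(R_n+2)/t\}.\tag{A.12}$$

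Take $t=\frac12\{L/(L+R_n)\}^{1/2}$ with $L=L(R_n)$. Then $1/t\le2(R_n+2)$, so the last term is at most $cL/t$. This proves (6).

For (7), choose $C\in\mathcal C$ with $\Delta(C)\le R_n+1$. By Lemma 2(i), $\Delta(C_t)\le(1+2t)(R_n+1)$ for $t\le 1/2$. Let $v_j$ now denote the error variances of $C_t$. They satisfy

$$v_j\ge t\sigma_j^2,\qquad\sum_j\log(v_j/\sigma_j^2)\le n^{-1}\log\det(S^{-1}C_t)\le2\Delta(C_t)/n+J.$$

The kernel family is closed under positive multiples, so $C_t$ can be represented with $r_0$ at the mode of $\pi_{\nu_0}$. The mode of $\pi_{\nu_1}$ is $\phi_*/\phi$. Comparing values of $h_1$ gives

$$Z(\hat C)\le Z(C_t)+1+(\nu_1+1)\sum_j\Big(\log\frac{v_j}{\phi_*}+\frac{\phi_*}{v_j}-1\Big).$$

We have $A\ge1$, and $\sum_j\phi_*/\sigma_j^2\le2A$ because $z\le2(z-\log z)$. Therefore

$$D_n\le(1+2t)(R_n+1)+1+(\nu_1+1)\{4(R_n+1)/n+A+2A/t\}.$$

The choice $t=\frac12\{A/(A+R_n)\}^{1/2}$ proves (7).

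The first inequality in (8) is Lemma 1. For the second, take $1/w_j=\sigma_j^2+\|f_j-g_n\|_n^2$. Then $\bar f=g_n$ on $X$, $\Phi_n(w)=\Psi_n$ and $W\le W_0$. Now apply (A.7), the bound $u_j\le w_j$, and (A.3). ♯

**Proof of Theorem 3.** Fix $0<t\le1/2$.

*Step 1: fixed $v$.* Suppose that $v$ is non-random under $\Pi$. We show that a Gaussian law for $g$ maximizes $\int p_0^{1-t}p_\Pi^t$. The argument parallels the optimality of Gaussian reproduction laws in rate distortion theory (Berger, 1971).

We can factor $p_\Pi(y)=h(y)Q(\bar y)$. Here $h(y)\propto\exp(-\frac12\sum_jw_j|y_j-\bar y|^2)$ does not depend on the law of $g$, and $Q$ is the density of that law convolved with $\mathrm N(0,I/W)$.

The function $p_0^{1-t}h^t$ is proportional to a normal density whose covariance is the Kronecker product of a $J\times J$ matrix and $I_n$. Under that density, $\bar y$ has the density $\varphi$ of some $\mathrm N(\zeta,sI)$. So we must maximize $\int\varphi Q^t$.

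Put $s_*=\max\{(1-t)s,1/W\}$, and let $Q_*$ be the density of $\mathrm N(\zeta,s_*I)$. It arises from $g\sim \mathrm N(\zeta,(s_*-1/W)I)$. By Hölder's inequality,

$$\int\varphi Q^t\le\Big(\int\varphi Q_*^t\Big)^{1-t}\Big(\int\varphi Q_*^{t-1}Q\Big)^t .$$

If $s_*=(1-t)s$, then $\varphi Q_*^{t-1}$ is constant. Otherwise $s_*=1/W$, and $\varphi Q_*^{t-1}$ is a multiple of a normal density centred at $\zeta$. Its integral against $\mathrm N(g,I/W)$ is then largest at $g=\zeta$. In both cases $\int\varphi Q_*^{t-1}Q\le\int\varphi Q_*^t$, so $Q_*$ is a maximizer.

The maximizing mixture is $\mathrm N(\mathbf 1\otimes\zeta,C)$ with $C=C(v,(s_*-1/W)I)$. Subtracting $\zeta$ from every $f_j$ leaves $\Psi_n$ unchanged. Also $M(C)\ge M_v$, where $M_v=\max_j\log(v_j/\sigma_j^2)$. Lemmas 1 and 2 now give

$$\int p_0^{1-t}p_\Pi^t\le\exp\big[-t\max\{(1-t)n\Psi_n,\ M_v/2-1\}\big].\tag{A.13}$$

*Step 2: $v$ bounded below.* Suppose that $v_j\ge t\sigma_j^2/2$ for all $j$, $\Pi$-almost surely. Round each $\log(v_j/\sigma_j^2)$ up to a multiple of $1/N$. Each normal density is at most $e^{1/2}$ times its rounded version. Hence $p_\Pi^t\le e\sum_vp_v^t$, where $v$ runs over the grid points of positive probability and each $p_v$ is a mixture as in Step 1.

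For each integer $m\ge1$, at most $(3Nm/t)^J$ of these points have $M_v<m$. Sum (A.13) over the grid, using (A.9) with $d=J$ and $\rho=(1-t)n\Psi_n$. Jensen's inequality then gives

$$D[p_0,p_\Pi]\ge(1-t)n\Psi_n-cJt^{-1}\log\{N(n\Psi_n+2)/t\}.$$

*Step 3: general $\Pi$.* Convolve both $p_0$ and $p_\Pi$ with $\mathrm N(0,tS)$. This cannot increase their distance. The true variances become $(1+t)\sigma_j^2$ and the model variances become $v_j+t\sigma_j^2$, so Step 2 applies to the new pair.

By concavity of the logarithm, the new value of $\Psi_n$ lies in $[\Psi_n/(1+t),\Psi_n]$. Thus the last display holds for every $\Pi$ with $1-2t$ in place of $1-t$. Choose $t$ as after (A.12), with $n\Psi_n$ in place of $R_n$. ♯

**Proof of Theorem 4.** Let $t=n^{-1/2}$ and $\varepsilon>0$. Apply Lemma 3 to

$$\mathcal A=\{C\in\mathcal C:\Delta(C_t)\ge n(\Psi+\varepsilon)\},\qquad\rho=(1-t)n(\Psi+\varepsilon).$$

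It gives

$$P\Big\{\inf_{\mathcal A}Z\le n(\Psi+\varepsilon/2)\Big\}\le\exp(-\varepsilon\sqrt n/2+c\log n).$$

By the Borel–Cantelli lemma and Theorem 1(c), $\hat C\notin\mathcal A$ eventually. Hence $\limsup\Delta(\hat C_t)/n\le\Psi$. This and all later statements hold almost surely.

Apply Lemma 1 to $\hat C_t$. Since $\Psi_n\to\Psi$, (A.5) shows that

$$\Phi_n(u)\to\Psi,\qquad G\to0,\qquad W\bar f^T(I-B)\bar f=o(n).$$

So $u$ stays in a compact subset of $(0,\infty)^J$ and approaches the set $\mathcal W$ of minimizers of $\Phi$. By (A.6), $b\to0$. Consequently $w-u\to0$ and $\ell\to0$. We have shown for $\hat C_t$ that

$$\operatorname{dist}(w,\mathcal W)\to0,\qquad\log\det(I+WK)=o(n),\qquad\bar f^T(I-B)\bar f=o(n).\tag{A.14}$$

Passing from $\hat C_t$ to $\hat C$ changes $w$ by $o(1)$, multiplies $WK$ by a scalar tending to 1, and changes $\bar f$ by $o(1)$ in $\|\cdot\|_n$. So (A.14) also holds for $\hat C$, to which $w$, $K$ and $B$ refer from now on.

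Put $\epsilon_j=\sigma_je_j$, so that $\bar y=\bar f+\bar\epsilon$. Then

$$\sum_jw_j|y_j-\bar y|^2=\sum_jw_j|y_j-\bar f|^2-W|\bar\epsilon|^2 .$$

By (A.14) and the Cauchy–Schwarz inequality, $\bar y^T(I-B)\bar y=\bar\epsilon^T(I-B)\bar\epsilon+o(n)$. Insert both relations in (A.2), and apply the law of large numbers to the finitely many inner products of the $f_j$ and $e_j$. This gives

$$2Z(\hat C)=2n\Phi(w)-W\bar\epsilon^TB\bar\epsilon+o(n).$$

Both $Z(\hat C)/n$ and $\Phi(w)$ tend to $\Psi$, so $\bar\epsilon^TB\bar\epsilon=o(n)$. Since $0\preceq B\preceq I$,

$$|\hat f-\bar f|^2=|B\bar\epsilon-(I-B)\bar f|^2\le2\bar\epsilon^TB\bar\epsilon+2\bar f^T(I-B)\bar f=o(n).$$

Take a point of $\mathcal W$ nearest to $w$, and let $g_n^*$ correspond to it through (A.4). Both claims follow. ♯

**Proof of Remark 1.** If the $\sigma_j$ are equal and $C$ has equal error variances, then so has $C_t$. The $u_j$ in Lemma 1 are then equal. The minimum of $\Phi_n$ over vectors with equal coordinates is the right side of (5) with $\|\cdot\|_n$ in place of $\|\cdot\|$. Repeat the proof of Theorem 1(b), with $\mathcal A$ the set of matrices in $\mathcal C$ that have equal error variances. ♯

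**Proof of Remark 2.** Take $J=2$, $\sigma_1=\sigma_2=1$, $f_1=2$ and $f_2=-2$. Use the constant kernel with free amplitude, and maximize $h_1$ to within 1.

Then $\Psi_n=\log4$, attained at $g=\pm\sqrt3$, and (8) gives $R_n=n\log4+O(\log n)$. Let $C$ and $C'$ have kernel 1 and error variances $8\mp4\sqrt3$ in the two possible orders. By symmetry and (A.7), $\Delta(C)=\Delta(C')=R_n+O(\log n)$. Since $Z(\hat C)\le\min\{Z(C),Z(C')\}+c$,

$$D_n\le R_n-\tfrac12E|Z(C)-Z(C')|+O(\log n).$$

Let $V_j\sim\chi^2_{n-1}$ be the sum of squares of curve $j$ about its own average, and let $w$ be the weights of $C$. Then $Z(C)-Z(C')$ equals $\frac12(w_1-w_2)(V_1-V_2)$ plus an independent centred term, and $w_1\ne w_2$. By Jensen's inequality and the central limit theorem, $E|Z(C)-Z(C')|\ge c\sqrt n$. Hence $D_n\le R_n-c\sqrt{R_n}$ for large $n$. ♯
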